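\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem,tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sdet}{sdet}

\title{The Tensor Constraint Cannot Be Repaired in Odd Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal discovery with latent variables often works by matching polynomial constraints on the measured variables with features of the causal graph. The tensor constraint of Robeva and Seby is one such match: a hyperdeterminant of $k$-th order cumulants should vanish exactly when every $k$-trek system has a sided intersection. Wang showed by an example that this fails for odd $k$.

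This paper asks whether any other polynomial can replace the hyperdeterminant, and how much the cumulants of odd order still say about $k$-treks. Section 2 shows that no replacement exists. For every odd $k\ge3$ there is a DAG in which any two $k$-treks have a sided intersection, and which entails no polynomial constraint at all on the cumulants of order at most $k$. Section 3 shows that the set of $k$-th order cumulants of a DAG determines the largest number of non-intersecting $k$-treks within a factor of two, and that this factor is sharp. Section 4 turns the construction into a lower bound for all statistical tests. Under Gaussian measurement error of scale $\sigma$, detecting two non-intersecting $k$-treks between $k$ pairs of variables takes $\Theta(\sigma^{2k})$ samples for even $k$ and $\Theta(\sigma^{2k+2})$ samples for odd $k$.
\end{abstract}

\section{Introduction}

When the variables of interest are latent, their causal structure has to be read from the distribution of their measured effects. In linear models, minors of the covariance matrix reveal systems of treks \cite{STD}, and cumulants of order $k$ were proposed to play the same role for $k$-treks \cite{RS}. We determine how far this is possible when $k$ is odd. This section gives the definitions, reviews earlier work and outlines the results.

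\subsection{Background}

\subsubsection{DAG and Linear Model}

Fix $k\ge2$, $n\ge2$ and pairwise disjoint sets $\bS_1,\dots,\bS_k$ of $n$ measured variables each, with union $\bS$. Every DAG $G$ below contains $\bS$, and its other vertices are latent. A \textbf{linear model} on $G$ is $\mathbf X=A^T\mathbf X+\epsilon$, where $A$ is supported on the edges of $G$ and the noises $\epsilon_r$ are independent, centered, nonconstant and bounded. Its \textbf{measured vector} is $Y=\mathbf X_{\bS}$. We write $b_{r,j}\in\R^n$ for the part of row $r$ of $(I-A)^{-1}$ indexed by $\bS_j$. This is the vector of total effects of $r$ on $\bS_j$.

\subsubsection{\textit{k}-Trek, Trek Number and Matching}

A \textbf{$k$-trek} is a tuple of $k$ directed paths that start at one vertex, its \textbf{top}, such that the $j$-th path ends in $\bS_j$. Two $k$-treks have a \textbf{sided intersection} if, for some $j$, their $j$-th paths share a vertex. The \emph{tops of $G$} are the vertices that are the top of some $k$-trek.

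\medskip\noindent\textbf{Trek Number:} $\nu(G)$ is the largest size of a set of $k$-treks in $G$ no two of which have a sided intersection.

\medskip
Thus $\nu(G)\le n$, and $\nu(G)<n$ says that every $k$-trek system between $\bS_1,\dots,\bS_k$ has a sided intersection. The \textbf{$n$-factor graph} has $n$ latents, each a parent of every measured variable, and no other edges. It has $n$ tops and trek number $n$.

\medskip\noindent\textbf{Matching:} Given product tensors $t_r=u_{r,1}\otimes\dots\otimes u_{r,k}$, a set $R$ of indices is a matching if, for every $j$, the vectors $(u_{r,j})_{r\in R}$ are linearly independent.

\medskip
If linear maps are applied to the $k$ factors, a matching among the images is also a matching among the $t_r$.

\begin{lemma}\label{lm:lgv}
Every matching among the tensors $b_{r,1}\otimes\dots\otimes b_{r,k}$ has size at most $\nu(G)$. For generic $A$ there is one of size $\nu(G)$.
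\end{lemma}
\begin{proof}
By the Lindstr\"om--Gessel--Viennot lemma \cite[Lemma 16]{RS}, the minor of $(I-A)^{-1}$ with rows $R$ and columns $S'$ is a nonzero polynomial if and only if there are $|R|$ vertex-disjoint directed paths from $R$ to $S'$. Apply this to the subsets $S'$ of each $\bS_j$.
\end{proof}

\subsubsection{Higher Order Cumulant Tensor}

Let $\cC^{(d)}$ be the $d$-th order cumulant tensor of $Y$, and let $\kappa_d$ denote the $d$-th cumulant of a scalar variable. We call the $\bS_1\times\dots\times\bS_k$ block of $\cC^{(k)}$ the \textbf{cross tensor}. Cumulants are multilinear and add over independent summands, so
\begin{equation}\label{eq:cross}
\cC^{(k)}_{\bS_1,\dots,\bS_k}=\sum_r\kappa_k(\epsilon_r)\,b_{r,1}\otimes\dots\otimes b_{r,k}.
\end{equation}
Only the tops of $G$ contribute to this sum. The following standard fact, proved in the Appendix, lets us choose the noise cumulants freely.

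\begin{lemma}\label{lm:noise}
For each $d\ge2$, the vectors $(\kappa_2,\dots,\kappa_d)$ of centered, finitely supported random variables include a neighborhood of $(1,0,\dots,0)$. For any reals $c_3,\dots,c_d$, they include $(c_2,c_3,\dots,c_d)$ for all sufficiently large $c_2$.
\end{lemma}

We say that $G$ \textbf{entails} a polynomial in the cumulants of $Y$ if it vanishes for every linear model on $G$. A statement holds for \textbf{generic} models if it holds whenever the coefficients and the noise cumulants of order at most $k+1$ avoid the zero set of some nonzero polynomial. A polynomial that is not entailed is nonzero for generic models.

\subsection{The Tensor Constraint and Earlier Work}

For $T\in(\R^n)^{\otimes k}$, Cayley's combinatorial hyperdeterminant is
\[
\det T=\sum_{\pi_2,\dots,\pi_k}\sign(\pi_2)\cdots\sign(\pi_k)\prod_{i=1}^nT_{i,\pi_2(i),\dots,\pi_k(i)},
\]
where the $\pi_j$ are permutations of $\{1,\dots,n\}$. For \emph{even} $k$ it satisfies the Cauchy--Binet formula
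\begin{equation}\label{eq:cb}
\det\Big(\sum_ru_{r,1}\otimes\dots\otimes u_{r,k}\Big)=\sum_{|R|=n}\ \prod_{j=1}^k\det(u_{r,j}:r\in R).
\end{equation}
Indeed, the sums over $\pi_2,\dots,\pi_k$ give the last $k-1$ determinants, and the sum over the orderings of $R$ gives the first because $k-1$ is odd.

Robeva and Seby \cite[Theorem 18]{RS} stated that $G$ entails $\det\cC^{(k)}_{\bS_1,\dots,\bS_k}$ if and only if $\nu(G)<n$. Their argument is valid for even $k$. It also covers odd $k$ if we repeat one set and go up one order.

\begin{proposition}\label{prop:even}
Let $D=\cC^{(k)}_{\bS_1,\dots,\bS_k}$ for even $k$, and $D=\cC^{(k+1)}_{\bS_1,\bS_1,\bS_2,\dots,\bS_k}$ for odd $k$. Then $G$ entails $\det D$ if and only if $\nu(G)<n$.
\end{proposition}
\begin{proof}
Let $d$ be the order of $D$. By \eqref{eq:cb}, $\det D$ is a combination of the distinct monomials $\prod_{r\in R}\kappa_d(\epsilon_r)$ with $|R|=n$. The coefficient of such a monomial is nonzero exactly when $R$ is a matching. Now use Lemma \ref{lm:lgv}.
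\end{proof}

Wang \cite[Section 4.3]{Wang} found that the original statement is false for odd $k$. In that counterexample the failure disappears when the sets are listed in another order. This leaves open whether a different order, or a different polynomial, restores the criterion at order $k$. Amanov and Yeliussizov \cite[Proposition 3.2]{AY} showed that no function of odd-order tensors has the defining properties of a determinant. This does not exclude other polynomials, such as those of higher degree or those that use cumulants outside the cross tensor.

Two other lines of work are related. Schkoda and Drton \cite{SD} derive cumulant constraints from a bound on the number of latents, and Dai et al.\ \cite{Dai} characterize equivalence of latent graphs when the entire distribution is available. Here, as in \cite{RS,Wang}, the number of latents is unrestricted and the order of the cumulants is fixed.

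\subsection{Overview of the Paper}

Section 2 constructs graphs showing that for odd $k$ and every $n\ge2$, no family of polynomials in the cumulants of order at most $k$ characterizes $\nu(G)<n$. So the order $k+1$ in Proposition \ref{prop:even} is the least possible. Section 3 proves that the loss at order $k$ is exactly a factor of two, and gives a new constraint that remains valid for odd $k$. Section 4 gives matching lower and upper bounds on the sample size. Section 5 summarizes and states what is left open.

\section{Intersecting \textit{k}-Treks with Unconstrained Cumulants}

We illustrate the idea with $k=3$ before giving the general construction.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={inner sep=3pt}]
\foreach \jj in {1,2,3}{
  \node[draw] (S\jj) at (4*\jj,0) {$\mathbf S_{\jj}$};
  \foreach \xa in {0,1}{
    \node (M\jj\xa) at (4*\jj-0.8+1.6*\xa,1.2) {$M_{\jj,\xa}$};
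    \draw[->] (M\jj\xa)--(S\jj);}}
\foreach \xa/\xb/\xc/\xx in {0/0/0/4.4,0/1/1/6.8,1/0/1/9.2,1/1/0/11.6}{
  \node (L) at (\xx,3.6) {$L_{\xa\xb\xc}$};
  \draw[->] (L)--(M1\xa); \draw[->] (L)--(M2\xb); \draw[->] (L)--(M3\xc);}
\end{tikzpicture}
\caption{Any two of the four tops share a child, so the trek number is one. An arrow into $\bS_j$ stands for an edge to each of its variables.}
\label{fig:three}
\end{figure}

\noindent\textbf{\textit{Example.}} Consider Figure \ref{fig:three} with $n=2$. Give each top third cumulant $1/4$ and outgoing coefficients $1$. Let $M_{j,0}$ and $M_{j,1}$ act on $\bS_j$ by $f_0=(1,1)$ and $f_1=(1,-1)$. By the Fourier transform on $\mathbb Z/2$, the cross tensor is
\[
\frac14\sum_{a+b+c\text{ even}}f_a\otimes f_b\otimes f_c=e_1^{\otimes3}+e_2^{\otimes3}.
\]
Its hyperdeterminant is $1$ in every order of the three sets. Two independent latents with disjoint children produce the same cross tensor, and that graph has trek number two.

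\subsection{The Construction}

We write $\oplus$ for addition modulo $2$.

\medskip\noindent\textbf{Core:} For $s\in\{0,1\}$ and $w=(w_2,\dots,w_{k-1})\in\{0,1\}^{k-2}$, define the labels
\[
\ell_1(s,w)=s,\qquad \ell_j(s,w)=(w_2,\dots,w_{j-1},\,w_j\oplus s)\quad(1<j<k),\qquad \ell_k(s,w)=w.
\]
The core has a latent $L_{s,w}$ for each $(s,w)$, and a latent $M_{j,\ell}$ for each $j$ and each value $\ell$ of $\ell_j$. Its edges are $L_{s,w}\to M_{j,\ell_j(s,w)}$ for all $j$, and $M_{j,\ell}\to X$ for all $X\in\bS_j$. For $k=3$ this is Figure \ref{fig:three}.

\medskip\noindent\textbf{Padding:} Let $\mathcal Q$ be the set of nonzero $v\in\mathbb Z^{\bS}$ with $\|v\|_1\le k$ that vanish on at least one $\bS_j$. The padding has a latent $W_v$ for each $v\in\mathcal Q$, with an edge to each variable in the support of $v$.

\medskip
For $m\ge0$, let $G_m$ consist of the padding and $m$ copies of the core, which share only the measured variables.

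\begin{lemma}\label{lm:nu}
$\nu(G_m)=\min(m,n)$.
\end{lemma}
\begin{proof}
The only tops are the vertices $L_{s,w}$, and the $j$-th path of a $k$-trek from $L_{s,w}$ passes through $M_{j,\ell_j(s,w)}$. Any two pairs $(s,w)$ and $(s',w')$ share a label. If $s=s'$ they share $\ell_1$, and if $w=w'$ they share $\ell_k$. Otherwise let $j$ be the first position where $w$ and $w'$ differ. Then $w_j\oplus s=w'_j\oplus s'$, so they share $\ell_j$. Hence each core supplies at most one $k$-trek to a set without sided intersections. Treks from different cores with different endpoints are disjoint.
\end{proof}

\subsection{Decomposing a Tensor along the Core}

Although its $k$-treks all intersect, for odd $k$ one core produces every $2\times\dots\times2$ tensor. The recursion in the proof is a bilinear analogue of the one used by Walgate, Short, Hardy and Vedral \cite{WSHV} to distinguish two orthogonal quantum states by local measurements.

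\begin{lemma}\label{lm:decomp}
Let $T\in(\R^2)^{\otimes k}$, and suppose that $k$ is odd or $\det T=0$. Then there are vectors $f_{j,\ell}\in\R^2$ and reals $\omega_{s,w}$ with
\[
T=\sum_{s,w}\omega_{s,w}\,f_{1,\ell_1(s,w)}\otimes\dots\otimes f_{k,\ell_k(s,w)}.
\]
\end{lemma}
\begin{proof}
On $(\R^2)^{\otimes d}$ define a bilinear form by
\[
[a_1\otimes\dots\otimes a_d,\ c_1\otimes\dots\otimes c_d]=\prod_{i=1}^d\det(a_i,c_i).
\]
It is symmetric for even $d$. For a tensor $U$ and $f\in\R^2$, let $U(f)$ be the contraction of the first index of $U$ with $f$. Then $U=f_0\otimes U(f_0)+f_1\otimes U(f_1)$ for every orthonormal basis $f_0,f_1$. For tensors $U,V$ of the same order $d\ge2$,
\begin{equation}\label{eq:peel}
[U,V]=[U(e_1),V(e_2)]-[U(e_2),V(e_1)].
\end{equation}

\emph{The first index.} There is an orthonormal basis $f_{1,0},f_{1,1}$ with $[T(f_{1,0}),T(f_{1,1})]=0$. If $k$ is odd, the form $(f,g)\mapsto[T(f),T(g)]$ on $\R^2$ is symmetric, and we take a basis that diagonalizes it. If $\det T=0$ we take the standard basis, since $[T(e_1),T(e_2)]=\det T$. Put $T_{s,\emptyset}=T(f_{1,s})$, so that $T=\sum_sf_{1,s}\otimes T_{s,\emptyset}$.

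\emph{The middle indices.} Let $1<j<k$. Suppose that for each prefix $p=(w_2,\dots,w_{j-1})$ we have tensors $T_{0,p},T_{1,p}$ of order $k-j+1$ with $[T_{0,p},T_{1,p}]=0$. By \eqref{eq:peel}, the form
\[
\beta(f,g)=[T_{0,p}(f),T_{1,p}(g)]
\]
satisfies $\beta(e_1,e_2)=\beta(e_2,e_1)$, so it is symmetric. Choose an orthonormal basis $f_{j,(p,0)},f_{j,(p,1)}$ that diagonalizes it, and put $T_{s,(p,w_j)}=T_{s,p}(f_{j,(p,w_j\oplus s)})$. Then
\[
T_{s,p}=\sum_{w_j\in\{0,1\}}f_{j,(p,w_j\oplus s)}\otimes T_{s,(p,w_j)}.
\]
Moreover $[T_{0,(p,w_j)},T_{1,(p,w_j)}]=\beta(f_{j,(p,w_j)},f_{j,(p,w_j\oplus1)})=0$, so the recursion continues.

\emph{The last index.} We end with vectors $T_{0,w},T_{1,w}\in\R^2$ whose determinant is zero. They are multiples of one vector, say $T_{s,w}=\omega_{s,w}f_{k,w}$. Substituting back gives the decomposition.
\end{proof}

\subsection{Matching All Cumulants up to Order \textit{k}}

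\noindent\textbf{Admissible Tensor:} A tensor in $(\R^n)^{\otimes k}$ is admissible if it equals $(P_1\otimes\dots\otimes P_k)T'$ for some $n\times2$ matrices $P_j$ and some $T'$ that satisfies the hypothesis of Lemma \ref{lm:decomp}.

\medskip
For odd $k$, every sum of two product tensors is admissible. For odd $k$ and $n=2$, every tensor is admissible.

\begin{theorem}\label{thm:match}
Let $K^{(2)},\dots,K^{(k)}$ be any real symmetric tensors on $\R^{\bS}$ of orders $2,\dots,k$. Suppose that the $\bS_1\times\dots\times\bS_k$ block of $K^{(k)}$ is a sum of $m$ admissible tensors. Then for every sufficiently large $\sigma$ there is a linear model on $G_m$ with
\[
\cC^{(2)}=K^{(2)}+\sigma^2I,\qquad \cC^{(d)}=K^{(d)}\quad(3\le d\le k).
\]
\end{theorem}
\begin{proof}
Assign one core to each summand $(P_1\otimes\dots\otimes P_k)T'$, and decompose $T'$ by Lemma \ref{lm:decomp}. Put the coefficient $\omega_{s,w}$ on $L_{s,w}\to M_{1,s}$ and the coefficient $1$ on the other edges out of $L_{s,w}$. Let $M_{j,\ell}$ act on $\bS_j$ by the vector $P_jf_{j,\ell}$. Give every vertex outside the padding a noise with $\kappa_k=1$.

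Let $Y^\circ$ be the measured vector of this model without the padding, and put $\Delta^{(d)}=K^{(d)}-\cC^{(d)}(Y^\circ)$. By \eqref{eq:cross}, the $\bS_1\times\dots\times\bS_k$ block of $\Delta^{(k)}$ is zero. The padding supplies these differences by the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lm:span}
The tensors $v^{\otimes d}$, $v\in\mathcal Q$, span all symmetric tensors of order $d$ when $2\le d<k$. When $d=k$, they span all those whose $\bS_1\times\dots\times\bS_k$ block is zero. Also $\sum_{v\in\mathcal Q}vv^T=\gamma I$ for some $\gamma>0$.
\end{lemma}

Write $\Delta^{(d)}=\sum_vc_{v,d}\,v^{\otimes d}$, and let $W_v$ act on $\bS$ by the vector $v$. For large $\sigma$, Lemma \ref{lm:noise} gives $W_v$ a distribution with variance $c_{v,2}+\sigma^2/\gamma$ and with $\kappa_d=c_{v,d}$ for $3\le d\le k$. Then $Y=Y^\circ+\sum_vW_v\,v$ has the required cumulants.
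\end{proof}

\begin{corollary}\label{cor:none}
Consider polynomials in all entries of $\cC^{(2)},\dots,\cC^{(k)}$.
\begin{enumerate}[label=(\roman*)]
\item If $k$ is odd and $n=2$, then $G_1$ has trek number one and entails no nonzero polynomial.
\item If $k$ is odd and $n\ge2$, every polynomial entailed by $G_{\lceil n/2\rceil}$ is entailed by the $n$-factor graph. Hence no family of polynomials is entailed by exactly the DAGs with $\nu(G)<n$.
\item If $k$ is even and $n=2$, every polynomial entailed by $G_1$ vanishes at all real points where $\det\cC^{(k)}_{\bS_1,\dots,\bS_k}=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $G_m$ entail $F$, and let $K^{(2)},\dots,K^{(k)}$ be as in Theorem \ref{thm:match}. The polynomial $\sigma\mapsto F(K^{(2)}+\sigma^2I,K^{(3)},\dots,K^{(k)})$ vanishes for all large $\sigma$, so it vanishes at $\sigma=0$. With $m=1$ this gives (i) and (iii). For (ii), a cross tensor of the $n$-factor graph is a sum of $n$ product tensors, hence of $\lceil n/2\rceil$ admissible tensors. The two graphs have trek numbers $\lceil n/2\rceil<n$ and $n$.
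\end{proof}

So for pairs of variables, sided intersection gives no equality constraint when $k$ is odd, and nothing beyond the hyperdeterminant when $k$ is even. Assuming generic parameters does not help in (i), since every nonzero polynomial is nonzero for generic models on $G_1$.

\medskip\noindent\textbf{\textit{Remark.}} The graph in (i) has $2^{O(k)}$ vertices, and exponential size is necessary. The $2^k$ entries of the cross tensor are polynomials in one parameter per vertex and one per edge. With fewer than $2^k$ parameters they would be algebraically dependent.

\section{What Cumulants of Odd Order Still Determine}

\subsection{The Trek Number within a Factor of Two}

Each core has trek number one and imitates two latent factors. We show that no construction does better, however large $k$ is. Let $\mathcal M(G)$ be the set of cross tensors of linear models on $G$, and let $I_h=\sum_{i=1}^he_i^{\otimes k}$.

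\begin{theorem}\label{thm:two}
Let $k$ be odd. If $\mathcal M(G')\subseteq\mathcal M(G)$, then $\nu(G')\le2\nu(G)$. For every $m\ge1$ and $n=2m$, there are DAGs with trek numbers $m$ and $2m$ that produce exactly the same set of tensors $\cC^{(k)}$.
\end{theorem}
\begin{proof}
We first prove a lemma, using the substitution method of algebraic complexity theory.

\begin{lemma}\label{lm:half}
If $T=\sum_rt_r$ is a sum of product tensors and $(P_1\otimes\dots\otimes P_k)T=I_h$ for some linear maps $P_j$, then the $t_r$ have a matching of size at least $h/2$.
\end{lemma}
\begin{proof}
We may assume $T=I_h$, and we use induction on $h$. For $h\in\{1,2\}$ any nonzero term suffices. Let $h\ge3$. Some term $t=u_1\otimes\dots\otimes u_k$ has a nonzero entry at $(h,\dots,h)$. So for each $j$ there is a linear map $\phi_j:\R^h\to\R^{h-1}$ that fixes $e_1,\dots,e_{h-1}$ and sends $u_j$ to zero. With $c_j=\phi_je_h$,
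\[
(\phi_1\otimes\dots\otimes\phi_k)I_h=I_{h-1}+c_1\otimes\dots\otimes c_k.
\]
Relabel the coordinates, in the same way in all factors, so that either $c_1=0$ or its last coordinate is nonzero. Then some $\rho_1:\R^{h-1}\to\R^{h-2}$ fixes $e_1,\dots,e_{h-2}$ and sends $c_1$ to zero. For $j\ge2$ let $\rho_j$ delete the last coordinate. The maps $\rho_j\phi_j$ send $I_h$ to $I_{h-2}$. By induction the images of the $t_r$ have a matching $R$ of size at least $h/2-1$. Each $u_j$ is a nonzero vector in the kernel of $\rho_j\phi_j$, so $R$ together with $t$ is a matching among the original terms.
\end{proof}

Let $h=\nu(G')$, and assume $h\ge1$. By Lemma \ref{lm:lgv}, some choice of coefficients on $G'$ has a matching $R$ of size $h$. By Lemma \ref{lm:noise} we can take $\kappa_k(\epsilon_r)=1$ for $r\in R$ and $\kappa_k(\epsilon_r)=0$ otherwise. Suitable maps $P_j$ send the resulting cross tensor to $I_h$. This tensor also has an expression \eqref{eq:cross} on $G$, so Lemmas \ref{lm:half} and \ref{lm:lgv} give $\nu(G)\ge h/2$.

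For sharpness, split each $\bS_j$ into $m$ pairs. Obtain $G$ from $G_m$ by keeping, among the edges from the $i$-th core into $\bS$, only those into the $i$-th pairs. Obtain $G'$ from $G$ by adding, for each $i$, two latents that are parents of all variables in the $i$-th pairs. Then $\nu(G)=m$ and $\nu(G')=2m$. In both graphs every cross tensor is block diagonal, with $m$ blocks of size $2\times\dots\times2$.

Conversely, take any symmetric $K^{(k)}$ whose $\bS_1\times\dots\times\bS_k$ block has this form. Run the proof of Theorem \ref{thm:match}, taking as $P_j$ for the $i$-th core the inclusion of the $i$-th pair. The deleted edges get coefficient zero, so $G$ produces $K^{(k)}$. So does its supergraph $G'$.
\end{proof}

\subsection{A Valid Constraint for Odd Order}

Theorem \ref{thm:two} compares sets of tensors. We now look for a polynomial that attains the same factor, and so works at generic parameters. Cayley's formula is a sum over $k$ permutations subject to the conditions $\pi_1(i)=i$, all of which fall on the first index. We put each condition on a different index.

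\medskip\noindent\textbf{Staggered Hyperdeterminant:} For $h\le k$ and $T\in(\R^h)^{\otimes k}$, let
\[
\sdet T=\sum_{\substack{\pi_1,\dots,\pi_k\\ \pi_j(j)=j\text{ for all }j\le h}}\ \prod_{j=1}^k\sign(\pi_j)\prod_{i=1}^hT_{\pi_1(i),\dots,\pi_k(i)},
\]
where the $\pi_j$ are permutations of $\{1,\dots,h\}$.

\begin{theorem}\label{thm:sdet}
Let $k$ be odd, and suppose that $h\le k$ or $k=3$. There is a polynomial $F_h$ on $(\R^h)^{\otimes k}$ with $F_h(I_h)\ne0$ that vanishes on every sum of product tensors with no matching of size at least $h/2$. For $h\le k$ we can take $F_h=\sdet$.

Consequently, for $h\times n$ matrices $P_j$, the polynomial $F_h\big((P_1\otimes\dots\otimes P_k)\cC^{(k)}_{\bS_1,\dots,\bS_k}\big)$ is entailed by $G$ if $\nu(G)<h/2$. It is nonzero for generic $P_j$ and generic models on $G$ if $\nu(G)\ge h$.
\end{theorem}
\begin{proof}
Let $h\le k$. A term of $\sdet I_h$ is nonzero only if all $\pi_j$ are equal, and then they are the identity. So $\sdet I_h=1$. Now let $T=\sum_ru_{r,1}\otimes\dots\otimes u_{r,k}$ with $\sdet T\ne0$. Expanding gives
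\[
\sdet T=\sum_{r_1,\dots,r_h}\prod_{j=1}^kd_j(r_1,\dots,r_h),\qquad
d_j(r_1,\dots,r_h)=\sum_\pi\sign(\pi)\prod_{i=1}^hu_{r_i,j}(\pi(i)),
\]
where $\pi$ must fix $j$ if $j\le h$. Suppose $r_a=r_b$ with $a\ne b$. Since $k\ge3$ there is $j\notin\{a,b\}$, and exchanging $\pi(a)$ with $\pi(b)$ shows that $d_j=0$. So only tuples of distinct indices contribute.

Fix a set $R$ of $h$ indices and identify it with $\{1,\dots,h\}$. Let $U_j$ be the matrix with columns $u_{1,j},\dots,u_{h,j}$. Define an $h\times h$ matrix $\Gamma$ by
\[
\Gamma_{j,r}=(U_j)_{j,r}\cdot\big(\text{the $(j,r)$ cofactor of }U_j\big).
\]
Row $j$ of $\Gamma$ lists the terms of the Laplace expansion of $\det U_j$ along row $j$. For an ordering $r_i=\theta(i)$ of $R$, we have $d_j=\sign(\theta)\Gamma_{j,\theta(j)}$ if $j\le h$, and $d_j=\sign(\theta)\det U_j$ if $j>h$. Because $k$ is odd, the orderings of $R$ together contribute
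\[
\sum_\theta\sign(\theta)^k\prod_{j\le h}\Gamma_{j,\theta(j)}\prod_{j>h}\det U_j=\det\Gamma\cdot\prod_{j>h}\det U_j.
\]

Choose $R$ for which this is nonzero, and let $J$ be the set of $j$ for which $U_j$ is singular. Every $j\in J$ is at most $h$. The rows of $\Gamma$ indexed by $J$ are linearly independent, and each sums to $\det U_j=0$.

For $j\in J$, the cofactors along row $j$ of $U_j$ form a nonzero vector in the kernel of $U_j$. So $U_j$ has rank $h-1$, and this vector spans the kernel. Its support contains the support of row $j$ of $\Gamma$. Hence every linearly dependent set of columns of $U_j$ contains the support of that row. We use the following form of a coloring theorem of Lov\'asz \cite{Lovasz}, proved in the Appendix.

\begin{lemma}\label{lm:color}
Given linearly independent vectors in $\R^h$, each with coordinate sum zero, the coordinates can be colored with two colors so that the support of each vector contains both colors.
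\end{lemma}

Apply it to the rows indexed by $J$. Each color class is then a linearly independent set of columns in every $U_j$, so it is a matching. The larger class has size at least $h/2$.

For $k=3$ and arbitrary $h$ we combine known results. Aharoni and Berger \cite{AB} proved that if three matroids on a finite set $E$ have no common independent set of size greater than $m$, then $E=E_1\cup E_2\cup E_3$ with $\sum_j\operatorname{rank}_j(E_j)\le2m$. So a sum of product tensors with no matching of size at least $h/2$ has slice rank less than $h$. This means that it is a sum of fewer than $h$ tensors, each the product of a vector in one factor and a matrix in the other two. The complex tensors of slice rank less than $h$ form a Zariski closed set that does not contain $I_h$ \cite{ST}. We take for $F_h$ the real or imaginary part of a polynomial that separates them.

Finally, the entailment for $\nu(G)<h/2$ follows from \eqref{eq:cross} and Lemma \ref{lm:lgv}. If $\nu(G)\ge h$, then as in the proof of Theorem \ref{thm:two} some model and some $P_j$ give $I_h$. So the expression is a nonzero polynomial in the $P_j$ and the parameters.
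\end{proof}

\noindent\textbf{\textit{Example.}} For $k=h=n=3$, every DAG with trek number at most one entails that its cross tensor $T$ satisfies
\begin{align*}
0={}&T_{111}T_{222}T_{333}-T_{111}T_{322}T_{233}-T_{131}T_{222}T_{313}-T_{112}T_{221}T_{333}\\
&+T_{131}T_{322}T_{213}+T_{112}T_{321}T_{233}+T_{132}T_{221}T_{313}-T_{132}T_{321}T_{213}.
\end{align*}
Thus three variables per set give a constraint, while two give none.

\section{Lower and Upper Bounds on the Sample Size}

So far we have only ruled out polynomial criteria. We now show that the same obstruction limits every test when the variables are measured with error. It is known that at high noise the first moment that distinguishes two models sets the sample size \cite{BNR,WY}; see \cite{BBE} for a recent general treatment. Our part is to identify that moment.

Fix $1\le m<n$. Let $Y^*$ be the measured vector of a generic linear model on a DAG $G^*$ with $\nu(G^*)=n$. Let $\mathcal N_B$ be the class of measured vectors of linear models whose DAG has trek number at most $m$ and at most $B$ vertices, and whose coefficients and noises are at most $B$ in absolute value. Let $Z$ be an independent standard Gaussian vector.

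\medskip\noindent\textbf{Sample Complexity:} $N(\sigma)$ is the least number of i.i.d.\ observations for which some test of
\[
H_0:\ Y+\tau Z\text{ with }Y\in\mathcal N_B,\ 0\le\tau\le\sigma,\qquad\text{against}\qquad H_1:\ Y^*+\sigma Z
\]
has error probability at most $1/3$ under each of these distributions.

\medskip
Under $H_0$ only an upper bound on the error variance is known. The implied constants below depend on $k,n,B$ and $Y^*$.

\begin{theorem}\label{thm:sample}
For every sufficiently large $B$, the following hold as $\sigma\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $k$ is even, then $N(\sigma)=\Theta(\sigma^{2k})$.
\item If $k$ is odd and $n\le2m$, then $N(\sigma)=\Theta(\sigma^{2k+2})$, provided that $n=2$ or $G^*$ has exactly $n$ tops.
\item If $k$ is odd and $n>2m$, then $N(\sigma)=\Theta(\sigma^{2k})$, provided that $2m+1\le k$, or $k=3$, or $G^*$ has exactly $n$ tops.
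\end{enumerate}
\end{theorem}

For $n=2$ this covers every graph $G^*$. For the $n$-factor graph it covers all $k,m,n$, and when $k$ is odd the exponent changes between $n=2m$ and $n=2m+1$.

\begin{proof}
Let $d=k+1$ in (ii), and $d=k$ otherwise.

\emph{Lower bound.} There are $\sigma_0$ and a measured vector $Y_0$ from a DAG with trek number at most $m$, such that $Y_0$ and $Y_1=Y^*+\sigma_0Z$ have the same moments of order less than $d$. In (ii), the cross tensor of $Y^*$ is a sum of $m$ admissible tensors, and we apply Theorem \ref{thm:match} to the cumulants of $Y^*$. In (i) and (iii) we apply it on $G_0$, with $K^{(k)}=0$ and with the cumulants of $Y^*$ in the lower orders. Take $B$ large enough that $Y_0\in\mathcal N_B$. We use a standard moment comparison \cite{BNR,WY}, proved in the Appendix in the form we need.

\begin{lemma}\label{lm:chi}
Let $Y_0,Y_1$ be centered random vectors with the same moments of order less than $d$, and with $\E\exp(\|Y_i\|^2/\lambda^2)\le2$. If $Z'$ is an independent standard Gaussian vector and $\tau\ge2\lambda$, then
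\[
\chi^2(Y_1+\tau Z'\,\|\,Y_0+\tau Z')\le22(\lambda/\tau)^{2d}.
\]
\end{lemma}

Our $Y_0$ and $Y_1$ satisfy the hypothesis for some $\lambda$. With $\tau^2=\sigma^2-\sigma_0^2$, the vector $Y_0+\tau Z'$ belongs to $H_0$, and $Y_1+\tau Z'$ has the distribution in $H_1$. Suppose $22N(\lambda/\tau)^{2d}\le1/4$. Then the $\chi^2$ divergence for $N$ observations is at most $e^{1/4}-1$, so the total variation distance is at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. The two error probabilities of any test then sum to more than $2/3$. Hence $N(\sigma)=\Omega(\sigma^{2d})$.

\emph{Upper bound.} Let $D$ be the cross tensor if $d=k$, and $\cC^{(k+1)}_{\bS_1,\bS_1,\bS_2,\dots,\bS_k}$ if $d=k+1$. Adding $\tau Z$ does not change $D$, since $Z$ has diagonal covariance and no higher cumulants. Under $H_0$ there are finitely many DAGs, and the coefficients and noise cumulants lie in a compact box. So $D$ lies in a compact set $\mathcal K$. By Lemma \ref{lm:lgv}, each element of $\mathcal K$ is a sum of product tensors with no matching of size greater than $m$.

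The tensor $D^*$ of $Y^*$ has no such expression. In (i) and (ii), $\det D^*\ne0$ by Proposition \ref{prop:even}, and \eqref{eq:cb} forces a matching of size $n>m$. In (iii), if $G^*$ has exactly $n$ tops, then generically $D^*$ is $I_n$ up to a change of basis in each factor, and Lemma \ref{lm:half} forces a matching of size at least $n/2>m$. In the other cases of (iii) we apply Theorem \ref{thm:sdet} with $h=2m+1$. Thus $D^*$ is at a distance $\delta>0$ from $\mathcal K$, and $\delta$ does not depend on $\sigma$.

For $\sigma\ge1$, an observation divided by $\sigma$ has moments up to order $2d$ that are bounded uniformly over both hypotheses. By Chebyshev's inequality, with probability at least $2/3$ all its sample moments up to order $d$ have error $O(N^{-1/2})$. Cumulants are fixed polynomials in these moments. So on that event, after scaling back, the plug-in estimate $\hat D$ satisfies $\|\hat D-D\|=O(\sigma^dN^{-1/2})$. The test that rejects $H_0$ when $\|\hat D-D^*\|<\delta/2$ therefore succeeds with $O(\sigma^{2d})$ observations.
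\end{proof}

\section{Conclusion}

\subsection{Summary}

The failure found in \cite{Wang} does not depend on the choice of hyperdeterminant. For odd $k$, no polynomials in the cumulants of order at most $k$ characterize sided intersection, and for pairs of variables sided intersection entails no such polynomial at all. The set of $k$-th order cumulants fixes the trek number within a sharp factor of two. Going up to order $k+1$ restores the exact criterion. Under measurement error this costs a factor of $\sigma^2$ in sample size, which in the worst case no test can avoid.

\subsection{Future Work}

Theorem \ref{thm:two} holds for all odd $k$ and all trek numbers, but we have proved its polynomial version, Theorem \ref{thm:sdet}, only for $h\le k$ or $k=3$. The remaining case $h>k\ge5$ asks whether Lemma \ref{lm:half} holds for limits of decompositions. Our negative results also concern equality constraints and large measurement error. They leave room for inequality constraints that are informative when the error is small.

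\section{Appendix}

\subsection{Proof of Lemma \ref{lm:noise}}
\begin{proof}
Gauss--Hermite quadrature gives a distribution with positive weights on $d+1$ points whose moments of orders $0,\dots,d$ are those of the standard Gaussian. The Vandermonde matrix of these points is invertible. So by perturbing the weights we attain every nearby vector of moments with total mass one and mean zero. Moments and cumulants are polynomial functions of each other, which gives the first claim. For large $c_2$, the vector $(1,c_3c_2^{-3/2},\dots,c_dc_2^{-d/2})$ lies in the neighborhood. Multiplying the corresponding variable by $\sqrt{c_2}$ gives the second claim.
\end{proof}

\subsection{Proof of Lemma \ref{lm:span}}
\begin{proof}
The symmetric tensors of order $d$ have a basis indexed by multisets of $d$ variables. A multiset of size at most $k$ that meets every $\bS_j$ has size $k$ and indexes an entry of the $\bS_1\times\dots\times\bS_k$ block. Every other basis tensor is a symmetric tensor on some space $E_j=\{v\in\R^{\bS}:v\text{ vanishes on }\bS_j\}$. So it suffices to show that the $v^{\otimes d}$ with $v\in\mathcal Q\cap E_j$ span the symmetric tensors on $E_j$.

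If they do not, some nonzero homogeneous polynomial of degree $d$ on $E_j$ vanishes at every nonnegative integer point with coordinate sum at most $k$. All its mixed forward differences of order $d$ at the origin then vanish. These are its coefficients multiplied by factorials, a contradiction.

The set $\mathcal Q$ is invariant under changing the sign of one coordinate, so $\sum_vvv^T$ is diagonal. It is also invariant under permuting the sets $\bS_j$ and the variables within them, so the diagonal entries are equal. They are positive because $\mathcal Q$ contains the unit vectors.
\end{proof}

\subsection{Proof of Lemma \ref{lm:color}}
\begin{proof}
Any $s\ge1$ of the supports cover at least $s+1$ coordinates, because the zero-sum vectors on $s$ coordinates form a space of dimension $s-1$. By Hall's theorem we can choose a distinct representative in each support. Color all other coordinates arbitrarily.

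Suppose $s\ge1$ representatives are still uncolored. The corresponding supports cover at least $s+1$ coordinates, so one of them contains a colored coordinate. Give the representative of that support the opposite color. When no uncolored representative remains, every support contains both colors.
\end{proof}

\subsection{Proof of Lemma \ref{lm:chi}}
\begin{proof}
Let $\mu$ be the distribution of $\tau Z'$. The density of $Y_i+\tau Z'$ with respect to $\mu$ is
\[
g_i(x)=\E\exp\Big(\frac{\langle x,Y_i\rangle}{\tau^2}-\frac{\|Y_i\|^2}{2\tau^2}\Big).
\]
Since $Y_0$ is centered and $\E\|Y_0\|^2\le\lambda^2$, Jensen's inequality gives $g_0\ge e^{-1/8}\ge1/2$. A Gaussian integral gives $\int g_ag_b\,d\mu=\E\exp(\langle Y_a,Y_b'\rangle/\tau^2)$, where $Y'_b$ is an independent copy of $Y_b$. We may expand the exponential, since the series is dominated by the integrable variable $\exp((\|Y_a\|^2+\|Y'_b\|^2)/(2\tau^2))$. Therefore
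\[
\chi^2\le2\int(g_1-g_0)^2\,d\mu=2\sum_{q\ge d}\frac{\|\E Y_1^{\otimes q}-\E Y_0^{\otimes q}\|^2}{q!\,\tau^{2q}}.
\]
Finally $\|\E Y_i^{\otimes q}\|^2\le\E\|Y_i\|^{2q}\le2\,q!\,\lambda^{2q}$. So the right side is at most $16\sum_{q\ge d}(\lambda/\tau)^{2q}\le22(\lambda/\tau)^{2d}$.
\end{proof}

\end{document}
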